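# How random is the number of recognizable faces? Limit laws for the capacity of multi-class classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recognition system is deployed on a single, growing set of classes. The number it can enroll while meeting an accuracy threshold, its *capacity*, is therefore random. Which distributions can the capacity have? For classifiers that score each class separately, we show that the limit laws are exactly the *increasing failure rate average* laws of reliability theory. In particular, the standard deviation of the capacity is asymptotically at most its mean. The one proviso, which cannot be dropped, is that the accuracy does not linger within sampling error of the threshold. We also determine all scaling limits of the entire accuracy process. Each is described by a kernel and a Poisson process, and the conditional accuracy distribution records only total error rates. Every limit is attained by one-shot nearest-neighbor classification, in a dimension logarithmic in the number of classes.

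## 1 Introduction

Suppose that a face recognition system enrolls people one at a time, and must keep its accuracy above 90%. Its operator wants to know how many people it will hold. Zheng, Achanta and Benjamini (2016) approach this through the expected accuracy $p_t$ on $t$ random classes. They prove that $p_t$ is the $(t-1)$th moment of a *conditional accuracy distribution*, and that every distribution on $[0,1]$ can occur in this role.

However, the operator does not get to average over sets of classes. A single enrolled template can attract the queries of many other people; biometricians call such an individual a *wolf* (Doddington et al. 1998). The system may then fail whenever the first wolf happens to arrive. Two installations of the same system, on the same population, can thus have very different capacities. Is the distribution of the capacity as unconstrained as the conditional accuracy distribution?

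We show that it is not. Theorems 3.1 and 3.2 identify all scaling limits of the realized accuracy, extending the two results above from the mean to the law of the whole process. Theorems 4.2 and 4.3 show that the limit laws of the capacity $N$, at noncritical thresholds, obey exactly one constraint:

$$\Pr[N>s]^{1/s}\ \text{ is nonincreasing in } s>0. \tag{1}$$

A law on $[0,\infty]$ satisfying (1) is said to have *increasing failure rate average* (IFRA). Constants, exponential laws, and gamma and Weibull laws of shape at least one qualify. Lognormal laws and power-law tails do not.

### 1.1 Extrapolation, missing mass and reliability

Zheng, Achanta and Benjamini (2018) and Slavutsky and Benjamini (2021) develop estimators of $p_t$, and Meivar and Avidan (2026) extrapolate retrieval metrics. We know of no earlier description of the possible laws of the capacity.

The closest results on realized accuracy concern the missing mass. Lemma 2.1 adapts an argument of Chatterjee, given in Maurer (2022) and generalized by Chatterjee, Diaconis and Holmes (2025). Both papers give an example in which the missing mass fails to concentrate, the second due to Aldous. Maurer's example puts a rare point at the center of a high-dimensional sphere, and our construction develops this idea. For covering by i.i.d. random sets, Aldous (1991) and Falgas-Ravry, Larsson and Markström (2020) study when the cover time concentrates. We classify the limits whether or not they are concentrated. Our representation is similar in spirit to those of Kallenberg (1990) and Veitch and Roy (2015).

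Birnbaum, Esary and Marshall (1966) showed that the IFRA class is the closure of the exponential laws under forming coherent systems and taking limits. Esary, Marshall and Proschan (1973) and Ross (1981) obtained IFRA lifetimes from monotone damage processes. Inequality (8) below belongs to that theory and is not new. Realized accuracy is not monotone, however, and Section 4.3 shows that it can violate (1).

## 2 The enrollment problem

A *system* consists of a population $p(x)$ of species, measurement distributions $p(y|x)$, a training set size, and a measurable scoring rule $\mathcal Q$. A *class* $C=(X,S(X))$ is a random species with its training set, and has score function $q_C=\mathcal Q(X,S(X))$. A *probe* is a pair $Z=(C,Y)$, where $Y$ is a fresh measurement of the same species. In a *one-shot nearest-neighbor system*, the training set is one measurement $T\in\mathbb R^d$, and $q_C(y)=-\|y-T\|_2$.

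Say that a class $c'$ *beats* the probe $z=(c,y)$ if $q_{c'}(y)\ge q_c(y)$, so that ties count as errors. Let $h(z,c')$ be the indicator of this event, and let $V(z)=\mathbf E\,h(z,C)$. The conditional accuracy is $U=1-V(Z)$.

Let $Z_i=(C_i,Y_i)$ be i.i.d. probes, and enroll $C_t$ at time $t$. Define

$$\mathrm{acc}^{(t)}_i=\Pr[\text{no } C_j \text{ with } j\le t,\ j\ne i \text{ beats } Z_i\mid C_1,\dots,C_t],\qquad \mathrm{acc}^{(t)}=\frac1t\sum_{i=1}^t\mathrm{acc}^{(t)}_i .$$

Then $p_t=\mathbf E\,\mathrm{acc}^{(t)}=\mathbf E\,U^{t-1}$.

**Definition 2.1.** (Capacity) The capacity at threshold $\alpha\in(0,1)$ is
$$N(\alpha)=\sup\{t:\mathrm{acc}^{(t)}\ge\alpha\}.$$

Theorem 4.2 also treats the first time at which the accuracy falls below $\alpha$.

### 2.1 Near-monotonicity

Enrolling an easy class can raise the accuracy. We therefore compare $\mathrm{acc}^{(t)}$ with the nonincreasing process

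$$B_t=\mathbf E_Z\prod_{j=1}^t(1-h(Z,C_j)),$$

where $\mathbf E_Z$ integrates over an independent probe.

**Lemma 2.1.** *For every system, $\mathbf E(\mathrm{acc}^{(t)}-B_t)^2\le 5/t$.*

**Proof.** We may assume $t\ge2$. Let $I_i$ indicate that none of the other $t-1$ classes beats $Z_i$. Let $B^{-i}$ be $B_t$ computed without $C_i$, and put $\xi_i=I_i-B^{-i}$. Given the other probes, $\xi_i$ is centered with variance at most $1/4$.

Let $\xi_1'$ be $\xi_1$ computed without class 2, and let $\xi_2'$ be $\xi_2$ computed without class 1. Integrating first over $Z_1$ or $Z_2$ shows that $\xi_1\xi_2'$, $\xi_1'\xi_2$ and $\xi_1'\xi_2'$ have mean zero. Also, $\xi_1'-\xi_1$ is the conditionally centered indicator that $C_2$ alone beats $Z_1$. By Cauchy–Schwarz,

$$\mathbf E\,\xi_1\xi_2=\mathbf E(\xi_1'-\xi_1)(\xi_2'-\xi_2)\le \mathbf E\,V(1-V)^{t-2}\le\frac1{t-1}.$$

Hence the average of the $\xi_i$ has second moment at most $5/(4t)$.

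The differences $B^{-i}-B_t$ are probabilities of disjoint events, so their average is at most $1/t$. Therefore
$$\Big\|\frac1t\sum_i I_i-B_t\Big\|_2\le\sqrt{5/(4t)}+1/t\le\sqrt{5/t}.$$
Now condition on the classes and apply Jensen's inequality. □

**Lemma 2.2.** *For every system, all $\varepsilon>0$, and positive integers $b\le k$ and $j$,*

$$\Pr\Big[\sup_{t\ge k}\mathrm{acc}^{(t)}>B_k+2\varepsilon\Big]\le\frac{6}{k\varepsilon^2},\tag{2}$$

$$\Pr\Big[\min_{b\le t\le k}\mathrm{acc}^{(t)}<\mathrm{acc}^{(k)}-\varepsilon\Big]\le\frac1{4b\varepsilon^2},\tag{3}$$

$$\Pr[N(\alpha)\ge jk]\le\Pr[\max(\mathrm{acc}^{(k)},B_k)>\alpha-\varepsilon]^j+je^{-2jk\varepsilon^2}.\tag{4}$$

**Proof.** Ignoring all competitors outside the first $k$ classes gives, for $t\ge k$,

$$t\,\mathrm{acc}^{(t)}\le k\,\mathrm{acc}^{(k)}+(t-k)B_k+\sum_{i=k+1}^tD_i,$$

where $D_i+B_k$ is the probability, given the classes, that none of $C_1,\dots,C_k$ beats $Z_i$. Given the first $k$ classes, the $D_i$ are i.i.d., centered, and confined to an interval of length one. The Hájek–Rényi inequality gives
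$$\Pr\Big[\sup_{t>k}\frac1t\sum_{i=k+1}^tD_i>\varepsilon\Big]\le\sum_{i>k}\frac1{4i^2\varepsilon^2}\le\frac1{4k\varepsilon^2}.$$
Together with Lemma 2.1, this proves (2).

For $t\le k$ we have $\mathrm{acc}^{(t)}\ge M_t:=t^{-1}\sum_{i\le t}\mathrm{acc}_i^{(k)}$. The summands are exchangeable and lie in $[0,1]$. Thus $M_t$ is a reverse martingale with $M_k=\mathrm{acc}^{(k)}$ and $\mathbf E(M_b-M_k)^2\le1/(4b)$. Doob's inequality gives (3).

For (4), split the first $jk$ classes into $j$ blocks of size $k$. Call a block *low* if $\mathrm{acc}^{(k)}$ and $B_k$, computed on that block, are both at most $\alpha-\varepsilon$. The first term of (4) is the probability that no block is low.

If the first block is low and $\mathrm{acc}^{(t)}\ge\alpha$ for some $t\ge jk$, then $\sum_{i=k+1}^t D_i\ge t\varepsilon$. The Hoeffding supermartingale $\exp(4\varepsilon\sum D_i-2\varepsilon^2(t-k))$ then reaches $e^{2jk\varepsilon^2}$, which has probability at most $e^{-2jk\varepsilon^2}$. By symmetry the same bound holds for every block. □

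## 3 Limits of the accuracy process

### 3.1 Problem formulation

Consider an arbitrary sequence of systems indexed by $n$, where $n$ is the scale on which classes are counted. We usually suppress this index. The sequence *converges to* a process $(A(s))_{s>0}$ if the finite-dimensional distributions of $(\mathrm{acc}^{(\lceil sn\rceil)})_{s>0}$ converge to those of $A$. By Lemma 2.1, we may equivalently use $B_{\lceil sn\rceil}$.

**Definition 3.1.** (Wolf process) Let $(\mathcal W,\nu)$ be a $\sigma$-finite measure space, and let $\lambda:[0,1]\to[0,\infty]$ and $W:[0,1]\times\mathcal W\to[0,1]$ be measurable. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathcal W$ with intensity $d\tau\,\nu(dw)$. The associated *wolf process* is

$$A(s)=\int_0^1e^{-s\lambda(a)}\prod_{(\tau,w)\in\Pi,\ \tau\le s}(1-W(a,w))\,da .$$

Its *total error rate* is $\Lambda(a)=\lambda(a)+\int W(a,w)\,\nu(dw)$.

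Here $a$ is the type of a probe. The rate $\lambda(a)$ accounts for competitors that each affect a negligible share of the probes. A point $(\tau,w)$ is a wolf, which arrives at time $\tau$ and beats a fraction $W(a,w)$ of the probes of type $a$.

Fix $s_1,\dots,s_m>0$. For types $a_1,\dots,a_m$, put $\kappa_{\{i\}}=\Lambda(a_i)$, and put $\kappa_I=\int\prod_{i\in I}W(a_i,w)\,\nu(dw)$ when $|I|\ge2$. The Poisson formula $\mathbf E\prod_\Pi g=\exp(-\int(1-g))$ and inclusion–exclusion give

$$\mathbf E\prod_{i=1}^mA(s_i)=\int_{[0,1]^m}e^{-\Psi(\kappa)}\,da,\qquad \Psi(\kappa)=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\kappa_I\min_{i\in I}s_i. \tag{5}$$

The integrand is at most $e^{-s_i\Lambda(a_i)}$ for each $i$, and is read as zero if some $\Lambda(a_i)$ is infinite.

### 3.2 Representation

**Theorem 3.1.** *Every sequence of systems has a subsequence that converges to a wolf process, and along which $n(1-U)$ converges in law on $[0,\infty]$ to $\Lambda(a)$, with $a$ uniform on $[0,1]$.*

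The relevant classes have probability of order $1/n$, so an ordinary sample of fixed size misses them. The proof samples classes in proportion to the harm they do.

**Proof.** *Step 1: a tilted array.* Put

$$\rho_n(z)=\frac1{1+nV(z)},\qquad \gamma_n(c)=\mathbf E_Z[\rho_n(Z)h(Z,c)].$$

Then $n\,\mathbf E\gamma_n(C)=\mathbf E[nV/(1+nV)]\le1$. Let $C_1^*,C_2^*,\dots$ be i.i.d., independent of the probes, with law $n\gamma_n(c)\Pr[C\in dc]$. Put the remaining mass on a dummy class that beats no probe.

The array with entries $(\rho_n(Z_i),\gamma_n(C_j^*),h(Z_i,C_j^*))$ takes values in a compact set, so it converges in law along a subsequence. The limit is invariant under separate permutations of rows and columns. It is also dissociated: subarrays sharing no row and no column are independent.

The Aldous–Hoover theorem (Aldous 1981) states that such an array has the law of $f(a_i,w_j,\zeta_{ij})$, for a measurable $f$ and independent uniform variables $a_i,w_j,\zeta_{ij}$. The first coordinate is constant along rows, so it is almost surely a function $\rho(a_i)$. Likewise the second is a function $\gamma(w_j)$. Define

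$$W(a,w)=\int_0^1f_3(a,w,\zeta)\,d\zeta,\qquad \mathcal W=\{\gamma>0\},\qquad \nu(dw)=\frac{dw}{\gamma(w)},\qquad \Lambda=\frac1\rho-1 .$$

The assertion about $n(1-U)$ follows from $\rho_n(Z_1)\Rightarrow\rho(a_1)$.

*Step 2: undoing the tilt.* For nonempty $I\subseteq[m]$ and $\delta>0$, let

$$\kappa_I^n=n\,\mathbf E_C\prod_{i\in I}h(Z_i,C),\qquad \kappa_I^{n,\delta}=\mathbf E_{C^*}\frac{\prod_{i\in I}h(Z_i,C^*)}{\max(\gamma_n(C^*),\delta)},\qquad \kappa_I^\delta=\int_0^1\frac{\prod_{i\in I}W(a_i,w)}{\max(\gamma(w),\delta)}\,dw .$$

The last two quantities are approximated by averages of the same continuous function over $\ell$ columns of the respective arrays. The $L^2$ error is at most $1/(\delta\sqrt\ell)$, uniformly in $n$. Hence

$$\big((\rho_n(Z_i))_i,(\kappa_I^{n,\delta})_I\big)\Rightarrow\big((\rho(a_i))_i,(\kappa_I^\delta)_I\big).\tag{6}$$

Observe that $\kappa_I^{n,\delta}$ is $\kappa_I^n$ with the factor $\min(1,\gamma_n(C)/\delta)$ inserted. In particular $\rho_n(Z_1)(1+\kappa_{\{1\}}^{n,\delta})\le1$, and this inequality passes to the limit.

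Now let $\delta\downarrow0$. For almost every $a$ with $\rho(a)>0$, we find that $W(a,\cdot)=0$ almost everywhere outside $\mathcal W$, and that $\int W(a,w)\nu(dw)\le\Lambda(a)$. We may therefore set $\lambda=\Lambda-\int W\,d\nu$ where $\rho>0$, and $\lambda=\infty$ elsewhere. This defines a wolf process $A$ with total error rate $\Lambda$.

When $|I|\ge2$ and all $\rho(a_i)>0$, monotone convergence gives $\kappa_I^\delta\uparrow\kappa_I$. The truncation is also harmless before the limit: for distinct $i,i'\in I$,

$$\mathbf E\big[\rho_n(Z_i)\rho_n(Z_{i'})(\kappa_I^n-\kappa_I^{n,\delta})\big]\le n\,\mathbf E\big[\gamma_n(C)^2\mathbf 1\{\gamma_n(C)<\delta\}\big]\le\delta.\tag{7}$$

*Step 3: moments.* Put $t_i=\lceil s_in\rceil$. Then

$$\mathbf E\prod_{i=1}^mB_{t_i}=\mathbf E\prod_{j\ge1}(1-\pi_j),\qquad \pi_j=\Pr_C[C\text{ beats some }Z_i\text{ with }t_i\ge j].$$

Let $g:[0,1]\to[0,1]$ be continuous, equal to zero on $[0,\eta]$ and to one on $[2\eta,1]$. Insert the cutoff $\prod_ig(\rho_n(Z_i))$ on the right side, and the cutoff $\prod_ig(\rho(a_i))$ in (5). Each expression changes by at most $\exp(-(1/(2\eta)-1)\min_i s_i)$.

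Where the cutoff is positive, $\kappa_I^n\le1/\eta$ and $\pi_j\le m/(\eta n)$. Inclusion–exclusion gives $\sum_j\pi_j=\Psi(\kappa^n)+O(1/n)$, and hence
$$\prod_j(1-\pi_j)=e^{-\Psi(\kappa^n)}+O(1/n).$$
By (7), replacing $\kappa_I^n$ with $\kappa_I^{n,\delta}$ for every $|I|\ge2$ changes the cut-off expectation by $O(\delta)$. The implied constants depend only on $\eta$, $m$ and the $s_i$.

Since $\kappa^n_{\{i\}}=1/\rho_n(Z_i)-1$, the resulting integrand is a bounded continuous function of the vector in (6). Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. The mixed moments converge to (5). As all the variables lie in $[0,1]$, their joint laws converge. □

### 3.3 Properties of the limit

The list of limits cannot be shortened, even for the simplest classifier.

**Theorem 3.2.** *Every wolf process is the limit of one-shot nearest-neighbor systems of dimension $O(\log n)$, with an absolute implied constant.*

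**Proof.** The mean $\mathbf EA(s)=\int e^{-s\Lambda}$ is continuous for $s>0$, so the monotone process $A$ is almost surely continuous at each fixed $s$. As $B_t$ is monotone too, it suffices to obtain convergence at rational times. This mode of convergence is metrizable.

*Step 1: reduction to finite models.* In a *finite model*, each nonempty $J\subseteq[m]$ arrives at an independent exponential time of rate $\nu_J\in[0,\infty)$, as in Marshall and Olkin (1967). Its process $A_m(s)$ is the fraction of $[m]$ left uncovered at time $s$.

Given a wolf process, draw i.i.d. uniform types $a_1,a_2,\dots$. Let each $(\tau,w)\in\Pi$ hit index $i$ at time $\tau$, independently with probability $W(a_i,w)$. Let $i$ also be hit by a private exponential clock of rate $\lambda(a_i)$. Given $\Pi$, the indicators of not being hit by time $s$ are i.i.d. with mean $A(s)$. Their averages therefore converge to $A(s)$ almost surely, at all rational $s$. By Fubini's theorem, we can fix a sequence $(a_i)$ for which this remains true.

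By the Poisson marking theorem, the indices $i\le m$ with $\Lambda(a_i)<\infty$ follow a finite model. The other indices are hit immediately. Give each of these only a private clock of rate $m$ instead, which changes the average by at most $e^{-ms}$ in $L^1$. Thus $A$ is a limit of finite models.

*Step 2: realizing a finite model.* Work in $\mathbb R^m\oplus\mathbb R^d\oplus\mathbb R^d$, with $d=\lceil400\log n\rceil$ and $n$ large. With probability $\nu_J/n$, a species is a wolf whose measurements all equal

$$v_J=\sqrt{2/m}\,\Big(\sum_{i\in J}e_i-\sum_{i\notin J}e_i\Big)\oplus0\oplus0 .$$

Otherwise it is an *ordinary* species $(i,f)$, with $i$ uniform on $[m]$ and $f$ uniform on the unit sphere of $\mathbb R^d$. Its measurements are $e_i\oplus f\oplus2g$, where $g$ is a fresh uniform unit vector each time.

The squared distances from an ordinary probe of type $i$ are as follows.

- To its own template, the squared distance is $8-8\langle g,g'\rangle$, which tends to $8$ in probability.
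- To another ordinary template, it is at least $10-2\langle f,f''\rangle-8\langle g,g''\rangle$. Each inner product exceeds $1/10$ with probability at most $e^{-d/200}\le n^{-2}$. So with probability tending to one, all $O(n)$ such squared distances are at least $9$.
- To $v_J$, it is $8-2\sqrt{2/m}$ if $i\in J$, and $8+2\sqrt{2/m}$ otherwise.

With probability tending to one, a fresh probe is therefore ordinary, and is beaten precisely when an enrolled wolf covers its type. The first arrival times of the wolves, divided by $n$, converge to independent exponentials of rates $\nu_J$. Hence these systems converge to $A_m$.

Finally, let $m=m(n)\le\log n$ tend to infinity sufficiently slowly. □

We can now say exactly when $p_t$ is a valid substitute for the realized accuracy.

**Proposition 3.3.** *(a) A wolf process is deterministic if and only if $W=0$ almost everywhere on $\{\Lambda<\infty\}\times\mathcal W$.*

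*(b) All limits are deterministic for one-shot nearest-neighbor systems of dimension $d\le\frac12\log n$.*

*(c) All limits are deterministic for the optimal score $q_C(y)=p(y|X)$, when the densities exist and ties have probability zero.*

**Proof.** (a) With $F=\{\Lambda<\infty\}$, formula (5) gives

$$\operatorname{Var}A(s)=\int_{F^2}e^{-s\Lambda(a_1)-s\Lambda(a_2)}(e^{s\kappa_{\{1,2\}}}-1)\,da .$$

This vanishes exactly when $\int_{F^2}\kappa_{\{1,2\}}\,da=\int(\int_FW\,da)^2d\nu$ vanishes.

(b) We use the following bound (Devroye, Györfi and Lugosi 1996, Lemmas 5.5 and 11.1). For a probability measure $P$ on $\mathbb R^d$ and any point $v$, the set of $y$ whose closed ball of radius $\|y-v\|$ has mass at most $u$ has itself mass at most $5^du$.

Take $P$ to be the marginal law of a measurement. If a template $v$ beats a probe $Z$, that ball has mass at most $V(Z)$. Splitting according to whether $nV\le M$ gives $\gamma_n(c)\le5^dM/n+1/M$ for every $M>0$. Since $5^d=o(n)$, we get $\sup_c\gamma_n(c)\to0$. The set $\mathcal W$ in the proof of Theorem 3.1 is therefore null.

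(c) This is a bounded-differences argument, which we recall from Zheng (2017). Here $t\,\mathrm{acc}^{(t)}=\int\max_ip(y|X_i)\,dy$ changes by at most one when a class is replaced. Hence $\operatorname{Var}\mathrm{acc}^{(t)}\le1/(4t)$. □

By (b), the dimension in Theorem 3.2 has the smallest possible order.

## 4 The capacity distribution

### 4.1 A finite-sample inequality

**Theorem 4.1.** *For every system, all $k\le K$, and all $\alpha,\varepsilon>0$ with $\alpha+3\varepsilon<1$,*

$$\Pr[N(\alpha+3\varepsilon)\ge K]\le\Big(\Pr[\mathrm{acc}^{(k)}\ge\alpha]+\frac5{k\varepsilon^2}\Big)^{K/k}+\frac6{K\varepsilon^2}.$$

**Proof.** We use the Loomis–Whitney inequality for product measures (Finner 1992). If $E_1,\dots,E_{t+1}$ are events determined by $t+1$ independent variables, and $E_i$ does not involve the $i$th, then $\Pr[\bigcap E_i]\le\prod\Pr[E_i]^{1/t}$.

Let $E_i$ be the event that $B_{t+1}$, computed without $C_i$, is at least $x$. Each $E_i$ contains $\{B_{t+1}\ge x\}$ and has probability $\Pr[B_t\ge x]$. Iterating over $t$ gives

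$$\Pr[B_K\ge x]\le\Pr[B_k\ge x]^{K/k}.\tag{8}$$

By (2), $\Pr[N(\alpha+3\varepsilon)\ge K]\le\Pr[B_K\ge\alpha+\varepsilon]+6/(K\varepsilon^2)$. Apply (8) with $x=\alpha+\varepsilon$, and then Lemma 2.1 at time $k$. □

### 4.2 Limit laws

Give the $n$th system a threshold $\alpha_n$, and write $N_n$ for its capacity.

**Definition 4.1.** (Noncritical thresholds) The sequence is *noncritical* if there are $\varepsilon_n>0$ with $n\varepsilon_n^2\to\infty$ such that

$$\Pr\big[|\mathrm{acc}^{(\lceil sn\rceil)}-\alpha_n|\le\varepsilon_n\big]\to0$$

for every $s$ in a dense set $\mathcal S\subseteq(0,\infty)$.

If the systems converge to $A$, a fixed threshold $\alpha$ is noncritical whenever $\Pr[A(s)=\alpha]=0$ for almost every $s$; take $\varepsilon_n=n^{-1/4}$. This covers all but countably many $\alpha$, since the exceptions are atoms of $A$ evaluated at an independent exponential time. The definition also allows curves that flatten in the limit, such as a decline of order $1/\log n$ per doubling of the number of classes.

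**Theorem 4.2.** *Suppose that the sequence is noncritical and $N_n/n\Rightarrow N$ on $[0,\infty]$.*

*(a) The law of $N$ is IFRA.*

*(b) Unless $N=\infty$ almost surely, all positive moments of $N_n/n$ converge to those of $N$, which are finite. If moreover $N$ is not almost surely zero, then*
$$\lim_{n\to\infty}\frac{\sqrt{\operatorname{Var}N_n}}{\mathbf EN_n}\le1 .$$

*(c) Let $b_n=o(n)$ be integers with $b_n\varepsilon_n^2\to\infty$, and let $T_n=\inf\{t\ge b_n:\mathrm{acc}^{(t)}<\alpha_n\}$. Then $T_n/n\Rightarrow N$.*

**Proof.** Fix $s\in\mathcal S$ and put $k=\lceil sn\rceil$. By noncriticality, Lemma 2.1 and (2), with probability tending to one we have

$$|\mathrm{acc}^{(k)}-\alpha_n|>\varepsilon_n,\qquad|\mathrm{acc}^{(k)}-B_k|\le\frac{\varepsilon_n}3,\qquad\sup_{t\ge k}\mathrm{acc}^{(t)}\le B_k+\frac{2\varepsilon_n}3 .$$

When these inequalities hold, the following events coincide:

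$$\{N_n\ge sn\},\qquad\{\mathrm{acc}^{(k)}\ge\alpha_n\},\qquad\{B_k\ge\alpha_n\}.\tag{9}$$

By (3), the event $\{T_n>k\}$ differs from them with probability $o(1)$. Since $\mathcal S$ is dense, this proves (c).

For $s<s'$ in $\mathcal S$, combining (8), (9) and the portmanteau theorem gives
$$\Pr[N>s']^{1/s'}\le\Pr[N\ge s]^{1/s}.$$
Given $0<u<u'$, let $s\downarrow u$ and $s'\downarrow u'$ through $\mathcal S$. This proves (a).

For (b), choose $s\in\mathcal S$ with $\Pr[N\ge s]<1$. By the three inequalities above, $\Pr[\max(\mathrm{acc}^{(k)},B_k)>\alpha_n-\varepsilon_n/2]$ is at most some $\theta<1$ for all large $n$. Then (4) gives
$$\Pr[N_n\ge jk]\le\theta^j+je^{-jk\varepsilon_n^2/2}\qquad(j\ge1).$$
So $N_n/n$ has uniformly exponential tails for large $n$, and its moments converge.

Finally, (1) implies $\Pr[N>u+u']\le\Pr[N>u]\Pr[N>u']$. Integrating over $u,u'>0$ gives $\mathbf EN^2/2\le(\mathbf EN)^2$. □

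There is no further restriction on the limit law.

**Theorem 4.3.** *For every $\alpha\in(0,1)$ and every IFRA variable $N$, there is a sequence of one-shot nearest-neighbor systems of dimension $O(\log n)$, noncritical at threshold $\alpha$, with $N_n/n\Rightarrow N$.*

**Proof.** The function $H(s)=-s^{-1}\log\Pr[N>s]$, with values in $[0,\infty]$, is nondecreasing and right-continuous. For $w>0$ define a *deadline*
$$\sigma(w)=\inf\{s>0:H(s)\ge w\},\qquad \inf\emptyset=\infty.$$
Then $\sigma$ is nondecreasing, and for $s>0$ we have $\sigma(w)\le s$ if and only if $w\le H(s)$. We construct a process that fails as soon as some wolf has both arrived and reached its deadline.

Let $\nu$ be Lebesgue measure on $\mathcal W=(0,\infty)$, and let $\eta=\min(\alpha,1-\alpha)$. Put

$$W(a,w)=\mathbf 1\{a<\eta e^{-\sigma(w)}\},\qquad \lambda(a)=\begin{cases}0&a\le\alpha,\\1&\alpha<a\le\alpha+\eta,\\ \infty&a>\alpha+\eta.\end{cases}$$

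Let $w_s$ be the smallest mark to have arrived by time $s$. It is exponential with rate $s$, and

$$A(s)=\alpha+\eta\,(e^{-s}-e^{-\sigma(w_s)}).$$

Consequently

$$\Pr[A(s)>\alpha]=\Pr[w_s>H(s)]=e^{-sH(s)}=\Pr[N>s].$$

Every path of $A$ is strictly decreasing, so Fubini's theorem gives $\Pr[A(s)=\alpha]=0$ for almost every $s$. The systems supplied by Theorem 3.2 are therefore noncritical. The comparison (9), which uses only noncriticality, gives $\Pr[N_n\ge sn]\to\Pr[N>s]$ for almost every $s$. □

### 4.3 Critical thresholds

The scale $n^{-1/2}$ in Definition 4.1 cannot be lowered. Let species be uniform on $[0,1]$, with $Y=X$, and call $x$ *good* if $x\le\alpha-n^{-1/2}$. Let $q_x(y)=0$ for $y\ne x$. Let $q_x(x)=1$ if $x$ is good, and $q_x(x)=-1$ otherwise. For $t\ge2$, the accuracy is then the fraction of good species enrolled. By the central limit theorem, the displayed condition of Definition 4.1 holds for every $\varepsilon_n=o(n^{-1/2})$.

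Put $v=\alpha(1-\alpha)$, and let $G$ be a standard Brownian motion. Donsker's theorem, with the Hájek–Rényi inequality to control large times, gives

$$\Pr[N_n\ge sn]\to\Pr\Big[\sup_{u\ge s}\frac{\sqrt v\,G(u)}u\ge1\Big]=\Pr[v\chi_1^2\ge s].$$

The equality follows from time inversion and the reflection principle. This limit has standard deviation $\sqrt2$ times its mean, so it is not IFRA. We do not classify the capacity laws at critical thresholds.

### 4.4 Extrapolation from the expected accuracy

Even the entire limiting curve of expected accuracies leaves the capacity law undetermined. Fix any $\Lambda$. The choice $W=0$, $\lambda=\Lambda$ gives a deterministic process. The choice $\lambda=0$, $W(a,w)=\mathbf 1\{w<\Lambda(a)\}$, with Lebesgue measure on $(0,\infty)$, has the same mean, but

$$\Pr[A(s)>\alpha]=e^{-sx_\alpha},\qquad x_\alpha=\inf\{x:\Pr[\Lambda(a)\le x]>\alpha\}.$$

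At noncritical thresholds with $0<x_\alpha<\infty$, the first capacity is constant and the second is exponential. These are the two extremes permitted by Theorem 4.2(b).

Nevertheless, a single expected accuracy does bound the chance of success at other sizes.

**Corollary 4.4.** *In Theorem 4.2, suppose that $\alpha_n=\alpha$, and that the expected accuracy of the $n$th system on $n$ classes tends to $\beta\in(0,1)$. Then*

$$\Pr[N>s]\le\Big(\frac\beta\alpha\Big)^s\quad\text{if }\beta<\alpha,\ s\ge1,\qquad\qquad \Pr[N>s]\ge\Big(\frac{\beta-\alpha}{1-\alpha}\Big)^s\quad\text{if }\beta>\alpha,\ 0<s<1 .$$

*Neither bound can be improved, even for one-shot nearest-neighbor systems.*

**Proof.** By Lemma 2.1, $\mathbf EB_n\to\beta$. Markov's inequality gives
$$\frac{\mathbf EB_n-\alpha}{1-\alpha}\le\Pr[B_n\ge\alpha]\le\frac{\mathbf EB_n}\alpha.$$
Compare the times $n$ and $\lceil s'n\rceil$ using (8) and (9), and let $s'\downarrow s$ through $\mathcal S$.

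For sharpness, let $E$ be the exponential time at which a single type of wolf first arrives. For the upper bound, take $A(s)=\alpha'\mathbf 1\{s<E\}$ with $\alpha'\downarrow\alpha$. For the lower bound, take $A(s)=\alpha'+(1-\alpha')\mathbf 1\{s<E\}$ with $\alpha'\uparrow\alpha$. In each case choose the rate of $E$ so that $\mathbf EA(1)=\beta$. Theorem 3.2 realizes these processes, and their limiting capacity is $E$. □
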